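\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LA}{\mathcal{L}^{(A)}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title[Optimal investment with positive interest]{An Iterated Logarithm Bound and a Distribution-Free Policy for Investment in the Cram\'er-Lundberg Model with Positive Interest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurance company with a Cram\'er-Lundberg surplus earns interest at a rate $r>0$ and may trade a Black-Scholes asset with return rate $\mu\ne r$ and volatility $\sigma$. For an arbitrary claim distribution, we determine the minimal ruin probability up to a constant factor. Two conclusions follow. First, let $\psi_0$ be the ruin probability without risky investment and let $\gamma=(\mu-r)^2/(2\sigma^2)$. No policy, however leveraged, divides $\psi_0$ by more than a constant times $(\log\log(e^e/\psi_0))^{\gamma/r}$, and this order is attained for bounded claims. Second, one explicit policy, built without knowledge of the claim distribution, is optimal up to a constant factor for all claim distributions at once. It respects any leverage constraint that allows some positive proportion of the surplus to be held in the direction of $\mu-r$. The constants in these general bounds depend on the claim intensity, the market parameters and that proportion. They do not depend on the claim distribution, the premium rate or the initial surplus.
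\end{abstract}
\maketitle

\section{Introduction}
A basic question of insurance control is how much safer a company can become by trading a risky asset. Browne \cite{B} answered it for a diffusion surplus. For the Cram\'er-Lundberg surplus, Hipp and Plum \cite{HP}, \cite{HP2} characterized the minimal ruin probability by a Hamilton-Jacobi-Bellman (HJB) equation, and Azcue and Muler \cite{AM} added a borrowing constraint. Belkina, Hipp, Luo and Taksar \cite{BHLT} treated a positive interest rate together with general bounds on purchase and shortselling. They found that the optimal policy can jump between the extreme long and the extreme short position. These characterizations do not say how large the minimal ruin probability is.

When the interest rate $r$ is zero, the answer for small claims is known. Gaier, Grandits and Schachermayer \cite{GGS} and Hipp and Schmidli \cite{HS} showed that the minimal ruin probability decays like $e^{-Rx}$, where $\lambda(Ee^{RY}-1)=cR+\gamma$ and $\gamma$ is half the squared Sharpe ratio. This is Lundberg's equation with discount rate $\gamma$ (see \cite{GS}), so investment improves the exponent. For $r>0$ the order of the minimal ruin probability has, to our knowledge, been found only for special claims. These are claims with regularly varying tails \cite{GG}, some other subexponential claims \cite{Gr}, \cite{E}, and exponential claims \cite{BL}. A survey is given in \cite[Section 8]{P}.

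In this paper we find that order for every claim distribution $F$, assuming $r>0$ and $\mu\ne r$. Let $\psi$ be the minimal ruin probability, and let $\tau$ and $\psi_0$ be the ruin time and the ruin probability without risky investment. Theorem~\ref{main} states that
\begin{equation}\label{intro1}
\psi(x)\asymp Ee^{-\gamma\tau}+\min\Big\{1,\ \lambda\int_x^\infty\frac{1-F(y)}{c+ry}\,dy\Big\},
\end{equation}
where $\asymp$ means that the ratio of the two sides lies between two positive constants. The rate $\gamma$ is the one suggested by \cite{GGS}. The main point is that only a constant factor is lost, and that this factor does not depend on $F$, on the premium rate $c$ or on the initial surplus $x$.

Such precision is needed because the whole effect of investment turns out to be very small. Theorem~\ref{loglog} gives, with the same uniformity,
\begin{equation}\label{intro2}
1\le\frac{\psi_0(x)}{\psi(x)}\le C\Big(\log\log\frac{e^e}{\psi_0(x)}\Big)^{\gamma/r}.
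\end{equation}
For bounded claims the ratio is of order $(\log x)^{\gamma/r}$, which shows that \eqref{intro2} is sharp (Theorem~\ref{bounded}). For the same claims and $r=0$ the ratio grows exponentially in $x$.

The upper bound in \eqref{intro1} is attained by a single policy, which does not depend on $F$. The company observes its claims for one year. If they are numerous and arrive early, it then holds a constant discounted amount of the risky asset, computed from their sizes and arrival times. Constant amounts go back to \cite{B} and \cite{GGS}, where they are computed from the law of the surplus. Our policy satisfies the constraints of \cite{BHLT}, provided that some position in the direction of $\mu-r$ is allowed. Hence those constraints cost at most a constant factor. We do not optimize the constants, and we do not prove that the ratio of the two sides of \eqref{intro1} converges.

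Our technique does not require a solution of the HJB equation. For the lower bound we fix the claim sizes and build a subsolution one claim at a time. Each waiting time makes it more convex, in the sense that a higher root of it is convex. For the upper bound we offset investment results by moving the arrival times of the first year, a type of perturbation used in the calculus on Poisson space of Carlen and Pardoux \cite{CP}. Both arguments rest on the fact that late ruin essentially requires either many claims or a very large one.

The problem is formulated in Section 2, and Section 3 studies ruin without risky investment. The subsolution is constructed in Section 4 and verified in Section 5. Section 6 describes the policy. Section 7 contains \eqref{intro2} and the case of bounded claims, and Section 8 gives an economic interpretation. Two lemmas are proved in the appendices.

\section{The Optimization Problem}
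Claims arrive at the jump times $T_1<T_2<\dots$ of a Poisson process $N(t)$ with intensity $\lambda$. Their sizes $Y_i$ are i.i.d. with distribution function $F$ and tail $\bar F=1-F$. The risk free asset earns interest at rate $r$, and the price of the risky asset follows $dS_t=\mu S_tdt+\sigma S_tdB_t$. The Brownian motion $B$, the arrival times and the claim sizes are independent. If the amount $A_t$ is held in the risky asset at time $t$, the surplus under the policy $\pi=\{A_t\}_{t\ge0}$ is
\begin{equation}\label{dyn}
X^\pi_t=x+\int_0^t[c+rX^\pi_s+(\mu-r)A_s]ds+\sigma\int_0^tA_sdB_s-\sum_{i=1}^{N(t)}Y_i,\qquad x\ge0.
\end{equation}
Write $\tau^\pi=\inf\{t:X^\pi_t<0\}$ and $\psi^\pi(x)=P(\tau^\pi<\infty)$.

A policy is {\it admissible} if $A$ is predictable for the filtration generated by $B$ and the claims process, and $\int_0^tA_s^2ds<\infty$ a.s. for every $t$. Let $\Pi$ be the set of admissible policies. Let $\Pi_{a,b}$ consist of those that satisfy $-bX^\pi_{t-}\le A_t\le aX^\pi_{t-}$ up to ruin, as in \cite{BHLT}. Define
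$$\psi(x)=\inf_{\pi\in\Pi}\psi^\pi(x),\qquad \psi_{a,b}(x)=\inf_{\pi\in\Pi_{a,b}}\psi^\pi(x).$$

Throughout the paper we assume that (i) $c,\lambda,r,\sigma$ are positive and $\mu\ne r$; (ii) $F$ is any distribution on $(0,\infty)$; (iii) $a,b\ge0$, with $a>0$ if $\mu>r$ and $b>0$ if $\mu<r$. Replacing $(A,B)$ by $(-A,-B)$ changes the sign of $\mu-r$ and interchanges $a$ and $b$. We therefore take $\mu>r$ from now on.

Let $\tau$ and $\psi_0(x)$ be the ruin time and the ruin probability for $A\equiv0$. With the convention $e^{-\infty}=0$, put
\begin{equation}\label{Phi}
\begin{split}
&\gamma=\frac{(\mu-r)^2}{2\sigma^2},\qquad \phi_\delta(x)=Ee^{-\delta\tau},\qquad I(x)=\lambda\int_x^\infty\frac{\bar F(y)}{c+ry}\,dy,\\
&\Phi(x)=\phi_\gamma(x)+\min\{1,I(x)\}.
\end{split}
\end{equation}
For $\delta>0$ the function $\phi_\delta$ is positive and non-increasing, and $\phi_\delta(\infty)=0$. Conditioning on $T_1$ shows that it is continuous. We often use
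\begin{equation}\label{sum}
P(\tau\le t)\le e^{\delta t}\phi_\delta,\qquad \sum_{j\ge0}e^{-\delta j}P(\tau\le j+1)\le C\phi_\delta .
\end{equation}
The letter $C$ denotes constants that depend only on $\lambda,r,\mu,\sigma$ and, where these occur, on $a$ and $\delta$. Unless we say so, {\it they do not depend on $F$, $c$ or $x$}.

It is convenient to put $\kappa=c/r$ and $z=x+\kappa$. In the variable $z$ ruin means $z<\kappa$, and the HJB equation is $\inf_A\LA W=0$ on $(\kappa,\infty)$, where
\begin{equation}\label{gen}
\LA W(z)=\frac{\sigma^2A^2}{2}W''(z)+[rz+(\mu-r)A]W'(z)+\lambda\int[W(z-y)-W(z)]dF(y).
\end{equation}
If $W''\ge0$ and $(W')^2\le QW''$ at some point, with $Q\ge0$, then at this point
\begin{equation}\label{amgm}
\tfrac12\sigma^2A^2W''+(\mu-r)AW'\ge-\gamma Q\quad\text{for all real }A.
\end{equation}

\section{Ruin without Risky Investment}
For $A\equiv0$ the discounted surplus is $w_t-Z_t$, where
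$$Z_t=\sum_{T_i\le t}Y_ie^{-rT_i},\qquad w_t=z-\kappa e^{-rt}.$$
Thus $\tau=\inf\{t:Z_t>w_t\}$. We call $[0,1]$ the first year and write $N=N(1)$. Let $Y_*$ be the claim that causes ruin, and define the event of {\it ordinary} ruin by $O=\{\tau<\infty,\ Y_*\le ze^{r\tau/2}\}$. Then
\begin{equation}\label{giant}
P(\tau<\infty,\ O^c)\le\min\Big\{1,\ \lambda\int_0^\infty\bar F(ze^{rt/2})dt\Big\}\le2\Phi(x).
\end{equation}

We use two consequences of the Mecke formula \cite[Theorem 4.1]{LP}. Let $t>1$, and let $E_{t,y}$ be an event determined by the claims of the first year, which may also depend on $(t,y)$. Then
\begin{equation}\label{comp}
P(\tau\in dt,\ Y_*\in dy,\ E_{t,y})\le\lambda P(E_{t,y},\ w_t-ye^{-rt}<Z_t\le w_t)\,dt\,dF(y).
\end{equation}
Next, let $R_{t,y}$ be the event that $Z_s+e^{-r}y>w_s$ for some $s\in[1,t]$. On this event, one more claim of size $y$ at any moment of the first year makes $\tau\le t$. Hence
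\begin{equation}\label{mecke}
\lambda\int P(N\le n,\ R_{t,y})dF(y)\le E[N;\ N\le n+1,\ \tau\le t]\le(n+1)P(N\le n+1,\ \tau\le t).
\end{equation}
Fix an integer $t_0\ge2$ with $e^{-rt_0/2}\le e^{-r}/4$.

\begin{lemma}\label{late}
For $t\ge t_0$ and $n\ge0$,
$$P(\tau\in dt,\ N\le n,\ O)\le C(n+1)e^{-rt/2}P(\tau\le t+1,\ N\le n+1)\,dt.$$
\end{lemma}
\begin{proof}
Fix $y\le ze^{rt/2}$ and put $\epsilon=ye^{-rt}$ and $E=\{N\le n,\ w_t-\epsilon<Z_t\le w_t\}$. We have $w_t\ge z/2$ and $\epsilon\le\min\{z,e^{-r}y\}/4$.

For $s\in[0,1]$, let $E_s$ be the event that no claim arrives in $[0,s]\cup(t+s,t+1]$ and that the claims in $(s,t+s]$, moved back in time by $s$, realize $E$. Then $P(E_s)=e^{-\lambda}P(E)$. On $E_s$ we have $N\le n$ and
$$Z_{t+1}=Z_{t+s}\in e^{-rs}(w_t-\epsilon,w_t].$$
In particular $Z_{t+s}+\kappa e^{-r(t+s)}>e^{-rs}(z-\epsilon)\ge z-rsz-\epsilon$. It follows that $E_s\subset R_{t+1,y}$ for $s\le s_*:=\min\{1,e^{-r}y/(2rz)\}$.

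Put $\Delta=4\epsilon/(rz)$. Since $e^{-r\Delta}\le e^{-2\epsilon/w_t}\le1-\epsilon/w_t$, the events $E_0,E_\Delta,E_{2\Delta},\dots$ are disjoint. At least $s_*/\Delta\ge e^{rt/2}/C$ of them have $s\le s_*$. Therefore
$$P(E)\le Ce^{-rt/2}P(N\le n,\ R_{t+1,y}),$$
and the lemma follows from \eqref{comp} and \eqref{mecke}.
\end{proof}

\begin{lemma}\label{few}
Let $q=2+4\gamma/r$. Then $E[(1+N)^{-q};\ \tau<\infty]\le C\Phi(x)$. In particular,
\begin{equation}\label{few2}
P(\tau<\infty,\ N\le n)\le C(1+n)^q\Phi(x).
\end{equation}
\end{lemma}
\begin{proof}
Denote the expectation by $M$. Multiply the inequality of Lemma~\ref{late} by $(1+n)^{-q-1}$ and sum over $n$. This gives
$$E[(1+N)^{-q};\ \tau\in dt,\ O]\le Ce^{-rt/2}E[(1+N)^{1-q};\ \tau\le t+1]\,dt.$$
We split the last expectation according to whether $1+N\le e^{rt/4}$. It is at most
$$e^{rt/4}M+e^{-\gamma t}P(\tau\le t+1)\le e^{rt/4}M+e^\gamma\phi_\gamma.$$
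By \eqref{giant}, for every $t_1\ge t_0$,
$$M\le P(\tau\le t_1)+2\Phi+Ce^{-rt_1/4}M+C\phi_\gamma.$$
It remains to choose $t_1$ with $Ce^{-rt_1/4}\le1/2$.
\end{proof}

The next lemma says that a scenario is unlikely if many of its claims become superfluous when the others arrive earlier. A {\it configuration} is a finite set of pairs (arrival time, size).

\begin{lemma}\label{delete}
Let $0<\theta\le1$ and $0\le k\le n$, and let $\mathcal{E}$, $\mathcal{W}$ be measurable sets of configurations on $[0,t]$. Suppose that each element of $\mathcal{W}$ has $n$ claims and becomes an element of $\mathcal{E}$ when $k$ suitable claims are deleted and the other arrival times are multiplied by $\theta$. Then
$$P(\mathcal{W})\le\theta^{-n}\frac{(\lambda t)^k}{k!}P(\mathcal{E},\ N(t)=n-k).$$
\end{lemma}
\begin{proof}
Given their number, the claims listed in random order are i.i.d. with uniform arrival times. There are $\binom nk$ choices of the deleted claims. After multiplication by $\theta$, the law of the remaining claims has density at most $\theta^{-n}$ with respect to its original law. Finally, $\binom nkP(N(t)=n)=P(N(t)=n-k)(\lambda t)^k/k!$.
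\end{proof}

Define
\begin{equation}\label{J}
J=\sum_{i\le N}(1-2T_i),\qquad G_n=\{N=n,\ J\ge n/2\}.
\end{equation}
On $G_n$ the mean arrival time of the claims of the first year is at most $1/4$.

\begin{lemma}\label{front}
$P(\tau<\infty,\ J<N/2)\le C\Phi(x)$.
\end{lemma}
\begin{proof}
Choose $\theta\in(0,1/8)$ with $(1-8\theta)e^{-r\theta}\ge e^{-r/8}$. If $N=n$ and $J<n/2$, then at least $n/8$ claims arrive in $(1/8,1]$. Delete the $k=\lfloor\theta n\rfloor$ smallest of them and multiply the other arrival times of the first year by $\theta$. By the choice of $\theta$, this does not decrease $Z_1$. So the event $\{Z_s>w_s\text{ for some }s\ge1\}$ is preserved. We condition on the claims after time $1$ and apply Lemma~\ref{delete} to get
$$P(1<\tau<\infty,\ N=n,\ J<n/2)\le\theta^{-n}\frac{\lambda^k}{k!}P(\tau<\infty,\ N\le n).$$
By \eqref{few2} the sum over $n$ is at most $C\Phi$. Also $P(\tau\le1)\le C\Phi$.
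\end{proof}

Let $d=d(x)=\min\{n:Y_1+\dots+Y_n>x\}$. Since $w_t\ge x$, we have $\tau\ge T_d$.

\begin{lemma}\label{degree}
For every $\delta>0$, $E[e^{-\delta\tau}/d]\le C\phi_{\delta+r/4}(x)$.
\end{lemma}
\begin{proof}
The event $\{\tau\le t_0\}$ contributes at most $C\phi_{\delta+r/4}$. If $t_0<\tau<\infty$ and ruin is not ordinary, then $Y_*>ze^r$. This event contributes at most $\lambda\bar F(ze^r)/\delta\le CP(\tau\le1)$, because a claim of such a size in the first year causes ruin. By \eqref{sum} it is now enough to prove that
\begin{equation}\label{dj}
E[1/d;\ j-1<\tau\le j,\ O]\le Ce^{-rj/4}P(\tau\le j+1),\qquad j>t_0.
\end{equation}

Put $n_j=\lceil e^{rj/4}\rceil$. The part with $2d>n_j$ clearly satisfies \eqref{dj}. The part with $N(j)\le n_j$ satisfies it by Lemma~\ref{late}. Suppose now that $\tau\le j$ and $N(j)=n>n_j\ge2d$. Write
$$z<Z_\tau+\kappa e^{-r\tau}=\Sigma_0-\Sigma_1+\Sigma_2,$$
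where
$$\Sigma_0=\kappa+\sum_{i\le d}Y_i>z,\qquad \Sigma_1=\kappa(1-e^{-r\tau})+\sum_{i\le d}Y_i(1-e^{-rT_i}),$$
and $\Sigma_2=\sum_{d<i\le n}Y_ie^{-rT_i}1_{\{T_i\le\tau\}}$.

Delete the claims that give the $k=\lfloor n/4\rfloor$ smallest terms of $\Sigma_2$. Since $k\le(n-d)/2$, at least half of $\Sigma_2$ remains. Then multiply all arrival times by $\theta=1/(2+2rj)$. For $s\le j$ we have $1-e^{-r\theta s}\le(1-e^{-rs})/2$. So in the new configuration the value of $Z_s+\kappa e^{-rs}$ at $s=\theta\tau$ is at least
$$\Sigma_0-\tfrac12\Sigma_1+\tfrac12\Sigma_2=\tfrac12\Sigma_0+\tfrac12(\Sigma_0-\Sigma_1+\Sigma_2)>z.$$
Ruin thus still occurs by time $j$. By Lemma~\ref{delete}, the remaining part of \eqref{dj} is at most
$$P(\tau\le j)\sum_{n>n_j}(2+2rj)^n\frac{(\lambda j)^{\lfloor n/4\rfloor}}{\lfloor n/4\rfloor!}.$$
The series converges for every $j$, and for large $j$ its terms are less than $2^{-n}$. This proves \eqref{dj}.
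\end{proof}

\section{Existence of a Subsolution to the HJB Equation}
In this section and the next one, all functions of the surplus are written as functions of $z$. Fix $\delta\ge\gamma$ and put
$$\alpha=\lambda/r,\qquad\beta=(\lambda+\delta)/r,\qquad\vartheta=\alpha/\beta<1,\qquad\varepsilon=\min\{1,2/\beta^2\}.$$
For bounded $f$ consider the operator
$$\K f(z)=E[e^{-\delta T_1}f(ze^{rT_1})]=\alpha\int_0^\infty e^{-\beta s}f(ze^s)ds.$$
The function $g=\K f$ is the bounded solution of
\begin{equation}\label{ode}
\beta g-zg'=\alpha f.
\end{equation}

For $k\ge2$ and $z_0>0$, let $\CC_k[z_0]$ be the class of continuous non-increasing functions $f\ge0$ on $[z_0,\infty)$ that vanish for large $z$ and for which $f^{1/k}$ is convex. The classes shrink as $k$ grows. By Minkowski's inequality, each of them is a convex cone and is mapped into itself by $\K$. If $g'$ is locally Lipschitz, then convexity of $g^{1/k}$ on $\{g>0\}$ means that
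\begin{equation}\label{root}
(g')^2\le\frac k{k-1}\,gg''\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{improve}
\begin{itemize}
\item[(i)] If $f\in\CC_k[z_0]$, then $\K f\in\CC_{k+\varepsilon}[z_0]$.
\item[(ii)] Let $z_0\le z_1\le s$ and $f\in\CC_2[z_1]$. Suppose that $\sqrt{1+f}$ is convex on $[z_0,\infty)$ and equals $1+\Lambda(1-z/s)$ on $[z_0,z_1]$, where $\Lambda\ge\beta$. Then $\K f\in\CC_2[z_0]$.
\end{itemize}
\end{lemma}
We prove this lemma in Appendix 1.

For a finite sequence $\y=(y_1,\dots,y_m)$ of positive numbers, write $\y'=(y_2,\dots,y_m)$ and $s_n=y_1+\dots+y_{\min\{n,m\}}$. Let $\phi_\y$ be the value of $Ee^{-\delta\tau}$ when the claims have these sizes and no further claims occur. Thus $\phi_\y=1$ below $\kappa$. On $[\kappa,\infty)$ we have $\phi_\emptyset=0$ and $\phi_\y=\K[\phi_{\y'}(\cdot-y_1)]$.

These functions need not be convex, so we replace them by comparable convex ones. Choose $h$ so large that $\sqrt{1+\vartheta h^2}\le h-\beta-1$. Put $H=(\beta+2)h^2/\alpha\ge h^2$, and fix an integer $n_1$ with $H\vartheta^{n_1}<1$. We start from $\Theta_\emptyset=0$, and once $\Theta_{\y'}$ is defined we write
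$$f_\y(z)=\begin{cases}\Theta_{\y'}(z-y_1)&\ \ z\ge\kappa+y_1,\\ H&\ \ z<\kappa+y_1.\end{cases}$$

\begin{lemma}\label{Theta}
For all non-empty $\y$ there exist a convex non-increasing function $\Theta_\y\ge0$ on $[0,\infty)$ and a point $z_\y\ge\kappa+y_1$ such that:
\begin{itemize}
\item[(i)] $\sqrt{1+\Theta_\y}$ is convex, equals $h$ at $0$, and is affine and strictly decreasing on $[0,z_\y]$; on $[z_\y,\infty)$ we have $\Theta_\y=\K f_\y\in\CC_2[z_\y]$;
\item[(ii)] $\beta\Theta_\y-z\Theta_\y'\le\alpha f_\y$ a.e., and $f_\y\ge1$ on $[0,z_\y)$;
\item[(iii)] $\phi_\y\le\Theta_\y\le H\phi_\y$ on $[\kappa,\infty)$;
\item[(iv)] $\Theta_\y\in\CC_{2+j\varepsilon}[\kappa+s_{n_1+j}]$ for all integers $j\ge0$.
\end{itemize}
Moreover, $\Theta_\y(z)$ is measurable in $(\y,z)$ and does not decrease when a claim is appended to $\y$.
\end{lemma}
\begin{proof}
We use induction on the length of $\y$. Write $f=f_\y$, $z_0=\kappa+y_1$ and $g=\K f$ on $[z_0,\infty)$. We claim that $g\in\CC_2[z_0]$. If $\y'$ is empty, then $g=0$. Otherwise Lemma~\ref{improve}(ii) applies with $z_1=y_1+z_{\y'}$, because the affine function there equals $h$ at $y_1$, which gives $\Lambda\ge h-1\ge\beta$.

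Consequently $R=\sqrt{1+g}$ is convex and continuously differentiable on $[z_0,\infty)$. Since $g\le\vartheta h^2$, we have $1\le R\le h-\beta-1$. Let $z_*=z_\y$ minimize $(R(z)-h)/z$ over $z\ge z_0$. Define $\Theta=\Theta_\y$ by letting $\sqrt{1+\Theta}$ be the chord from $(0,h)$ to $(z_*,R(z_*))$ on $[0,z_*]$, and $R$ on $[z_*,\infty)$. This is the largest convex function that is at most $h$ at $0$ and at most $R$ on $[z_0,\infty)$. We obtain (i) and, by induction, the last assertion of the lemma.

(ii) On $(z_*,\infty)$ equality holds by \eqref{ode}. On $(0,z_0)$ we have $\beta\Theta-z\Theta'\le(\beta+2)h^2=\alpha H$. If $z_*>z_0$, then the chord is tangent to $R$ at $z_*$. Hence $\Theta\le g$ and $|\Theta'|\le|g'|$ on $(z_0,z_*)$, and the inequality follows from \eqref{ode}. In this case also
\begin{equation}\label{danger}
\alpha f(z_*)\ge z_*|g'(z_*)|=2R(z_*)(h-R(z_*))\ge\alpha.
\end{equation}
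Since $f$ is non-increasing and $H\ge1$, in both cases $f\ge1$ on $[0,z_*)$.

(iii) Integrating (ii) gives $\Theta\le\K f\le H\phi_\y$. On $[z_*,\infty)$ the induction hypothesis gives $\Theta=\K f\ge\phi_\y$. For $\kappa\le z\le z_*$,
$$\phi_\y(z)-\phi_\y(z_*)\le\vartheta[1-(z/z_*)^\beta]\le(\beta+1)(1-z/z_*)\le\Theta(z)-\Theta(z_*).$$

(iv) Suppose that $z_*>\kappa+s_{n_1}$. Then ruin from $z_*-y_1$ with the claims $\y'$ needs at least $n_1$ claims. So $f(z_*)\le H\phi_{\y'}(z_*-y_1)\le H\vartheta^{n_1}<1$, which contradicts \eqref{danger}. Thus $z_*\le\kappa+s_{n_1}$, and (i) gives the case $j=0$. For $j\ge1$ we have $f\in\CC_{2+(j-1)\varepsilon}[\kappa+s_{n_1+j}]$ by induction, and Lemma~\ref{improve}(i) applies.
\end{proof}

Let $\Theta_\infty$ be the increasing limit of $\Theta_{(Y_1,\dots,Y_m)}$ as $m\to\infty$. By Lemma~\ref{Theta}(iii),
\begin{equation}\label{Tinf}
E[e^{-\delta\tau}\,|\,Y_1,Y_2,\dots]\le\Theta_\infty(z)\le H\,E[e^{-\delta\tau}\,|\,Y_1,Y_2,\dots],\qquad z\ge\kappa.
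\end{equation}
Below, inequalities for $\LA$ are understood in the sense of distributions on $(\kappa,\infty)$, for every fixed real $A$.

\begin{lemma}\label{W}
There is a non-increasing function $W_\delta:\mathbb{R}\to[0,C]$ such that $\phi_\delta\le W_\delta\le C\phi_\delta$ on $[\kappa,\infty)$ and
$$\LA W_\delta\ge(\delta-\gamma)\phi_\delta-C\phi_{\delta+r/4}.$$
If $\delta\ge2\gamma$, then also $\LA W_\delta\ge(\delta-2\gamma)\phi_\delta$.
\end{lemma}
\begin{proof}
Fix $\y=(Y_1,\dots,Y_m)$ and write $\Theta=\Theta_\y$, $f=f_\y$ and
$$\mathcal{D}[u,v]=\tfrac12\sigma^2A^2u''+[rz+(\mu-r)A]u'+\lambda(v-u).$$
Lemma~\ref{Theta}(ii) states that
\begin{equation}\label{drift}
rz\Theta'+\lambda(f-\Theta)\ge\delta\Theta.
\end{equation}
We have $z\ge\kappa+s_{d-1}$, where $d=d(z-\kappa)$. So by Lemma~\ref{Theta}(i) and (iv), at almost every $z>z_\y$ the function $\Theta$ satisfies \eqref{root} with $k=2+\varepsilon(d-1-n_1)_+$. For $z<z_\y$ we have $(\Theta')^2\le2h^2\Theta''$. By \eqref{amgm} and \eqref{drift}, almost everywhere
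\begin{equation}\label{D1}
\mathcal{D}[\Theta,f]\ge(\delta-\gamma-\gamma\min\{1,C/d\})\Theta-2\gamma h^21_{\{z<z_\y\}}.
\end{equation}

We remove the last term with the help of $\Theta^2$. Convexity of $\Theta$ gives $((\Theta^2)')^2\le2\Theta^2(\Theta^2)''$, and \eqref{drift} gives $\Theta\le\vartheta f$. Using \eqref{amgm} and \eqref{drift} again, we get
\begin{equation}\label{D2}
\mathcal{D}[\Theta^2,f^2]\ge2(\delta-\gamma)\Theta^2+\lambda(f-\Theta)^2\ge\lambda(1-\vartheta)^21_{\{z<z_\y\}}.
\end{equation}
Put $\chi(u)=u+Mu^2$ with $M=2\gamma h^2/(\lambda(1-\vartheta)^2)$. Let $W_\y=\chi(\Theta_\y)$ on $[\kappa,\infty)$ and $W_\y=\chi(H)$ below $\kappa$. From \eqref{D1} and \eqref{D2},
$$\mathcal{D}[W_\y,W_{\y'}(\cdot-Y_1)]\ge(\delta-\gamma-\gamma\min\{1,C/d\})\Theta_\y.$$
This also holds for distributions, since $W_\y$ is convex on $(\kappa,\infty)$.

Now take expectations, using that $Y_1$ and $\y'$ are independent, and let $m\to\infty$. The functions $EW_\y$ increase to a bounded limit $W_\delta$, and
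$$\LA W_\delta\ge E[(\delta-\gamma-\gamma\min\{1,C/d\})\Theta_\infty].$$
All assertions follow from \eqref{Tinf} and Lemma~\ref{degree}.
\end{proof}

\begin{theorem}\label{sub}
There exist $\delta_*>0$ and a non-increasing function $\Psi:\mathbb{R}\to[0,C]$ such that $\Psi(\infty)=0$, $\Psi\ge\phi_\gamma$ on $[\kappa,\infty)$, and $\LA\Psi\ge\phi_{\delta_*}$ for every real $A$.
\end{theorem}
\begin{proof}
Put $\delta_j=\gamma+jr/4$, and let $\delta_*=\delta_l$ be the first of these numbers that exceeds $2\gamma$. Take $\Psi=\sum_{j=0}^lc_jW_{\delta_j}$ with $c_0=1$. By Lemma~\ref{W}, the only negative term coming from $W_{\delta_j}$, $j<l$, is a multiple of $\phi_{\delta_{j+1}}$. The function $W_{\delta_{j+1}}$ supplies a positive multiple of $\phi_{\delta_{j+1}}$, and $W_{\delta_l}$ has no negative term. So it suffices to choose $c_1,\dots,c_l$ large enough, one after another.
\end{proof}

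\section{A Verification Theorem}
We now turn the subsolution into a bound for all policies, with no restriction on leverage.

\begin{theorem}\label{VER}
There is $C=C(\lambda,r,\mu,\sigma)$ such that $\psi^\pi(x)\ge\Phi(x)/C$ for all $\pi\in\Pi$ and $x\ge0$.
\end{theorem}
\begin{proof}
We first give a subsolution for the second term of $\Phi$. Fix $n$ and put
$$\bar F_n(z)=\bar F(z-\kappa)1_{\{z<n\}},\quad I_n(z)=\alpha\int_z^\infty\bar F_n(u)\frac{du}u,\quad\omega=\min\Big\{\frac1{2\alpha},\frac r{r+2\gamma}\Big\}.$$
Note that $I_n$ increases to $I$. Let $V=1-e^{-\omega I_n}$ on $[\kappa,\infty)$ and $V=1$ below $\kappa$. Since $\bar F_n$ is non-increasing, on $(\kappa,\infty)$ we have
$$-zV'=\omega\alpha\bar F_n(1-V),\qquad z^2V''\ge\tfrac12\omega\alpha\bar F_n(1-V).$$
The jump term in \eqref{gen} is at least $\lambda\bar F_n(1-V)$. By \eqref{amgm},
$$\LA V\ge[\lambda-\omega\alpha(r+2\gamma)]\bar F_n(1-V)\ge0.$$

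Let $U=\Psi+V$ and $U_\epsilon(z)=\int U(z+u)\rho_\epsilon(u)du$, where $\rho_\epsilon$ is a smooth probability density with compact support in $(0,\epsilon)$. Then $U_\epsilon$ is smooth and non-increasing, $0\le U_\epsilon\le C$, and $U_\epsilon(\infty)=0$. Since $U'\le0$, replacing the coefficient $r(z+u)$ by $rz$ can only increase the drift term. Therefore, pointwise,
$$\LA U_\epsilon(z)\ge\phi_{\delta_*}(z+\epsilon),\qquad z\ge\kappa,\ A\in\mathbb{R}.$$

By Ito's formula and localization, $U_\epsilon(X^\pi_{t\wedge\tau^\pi}+\kappa)$ is a bounded submartingale and
$$E\int_0^{\tau^\pi}\phi_{\delta_*}(X^\pi_s+\kappa+\epsilon)ds\le C.$$
The function $\phi_{\delta_*}$ is positive and non-increasing, so $X^\pi$ is a.s. unbounded on $\{\tau^\pi=\infty\}$. The submartingale converges a.s., and hence its limit is $0$ on this event. We conclude that $U_\epsilon(z)\le C\psi^\pi(x)$. Letting $\epsilon\to0$ and then $n\to\infty$, we obtain $\phi_\gamma+1-e^{-\omega I}\le C\psi^\pi$, which proves the theorem.
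\end{proof}

\section{A Distribution-Free Policy}
Recall $J$ and $G_n$ from \eqref{J}. On $G_n$, $n\ge1$, define the statistic
\begin{equation}\label{L}
L=\frac rJ\sum_{i\le N}Y_ie^{-rT_i}T_i(1-T_i).
\end{equation}
The following lemma shows that $L$ measures the scale on which the tail of $Z_1$ varies, whatever the claim distribution is.

\begin{lemma}\label{transport}
There is $n_0$, depending only on $r$, such that for all $n\ge n_0$ and all real $w$:
\begin{itemize}
\item[(i)] $P(G_n,\ Z_1+\xi L>w)\le Ce^\xi P(N=n,\ Z_1>w)$ if $|\xi|\le2\sqrt n$;
\item[(ii)] $P(G_n,\ Z_1\le w<Z_1+\xi L)\le C\xi P(N=n,\ Z_1>w)$ if $0\le\xi\le1$.
\end{itemize}
\end{lemma}
The proof is in Appendix 2.

Put $\nu=(\mu-r)/\sigma^2$, and let $G$ be the union of the events $G_n$ over $n\ge\max\{n_0,(\nu/a)^2\}$. For $t\ge1$ let
$$\Gamma_t=2\gamma(t-1)+\sqrt{2\gamma}\,(B_t-B_1).$$
The policy $\hat\pi$ is defined by
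\begin{equation}\label{policy}
A_t=\begin{cases}\nu Le^{rt}&\ \ \text{on }G,\text{ for }1<t\le\eta\wedge\eta',\\ 0&\ \ \text{otherwise},\end{cases}
\end{equation}
where
$$\eta=\inf\{t\ge1:|\Gamma_t|\ge\sqrt N\},\qquad\eta'=\inf\{t\ge1:aX^{\hat\pi}_t<\nu Le^{rt}\}.$$
While the position is open, its discounted gain is $L\Gamma_t$. So $\eta$ closes the position at a fixed gain or loss, and $\eta'$ ensures that $\hat\pi\in\Pi_{a,0}$. The rule \eqref{policy} involves only the parameters $r,\mu,\sigma,a$.

\begin{theorem}\label{main}
Let $r>0$, $\mu>r$, $a>0$ and $b\ge0$. There is $C=C(\lambda,r,\mu,\sigma,a)$ such that for every claim distribution $F$, every $c>0$ and every $x\ge0$,
$$\Phi(x)/C\le\psi(x)\le\psi_{a,b}(x)\le\psi^{\hat\pi}(x)\le C\Phi(x).$$
For $\mu<r$ the same holds with $a$ and $b$ interchanged and with the corresponding short position.
\end{theorem}
\begin{proof}
By Theorem~\ref{VER}, only the last inequality needs a proof. Ruin in the first year has probability $P(\tau\le1)\le C\Phi$. Ruin outside $G$ has probability $P(\tau<\infty,\ G^c)\le C\Phi$, by \eqref{few2} and Lemma~\ref{front}.

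On $G$, ruin after the first year implies that
\begin{equation}\label{fail}
Z_t+L(\nu/a-\Gamma_{t\wedge\eta})>w_t\quad\text{for some }t\ge1.
\end{equation}
Indeed, if \eqref{fail} fails, then the discounted surplus stays at or above $\nu L/a$ from time $1$ on, and $\eta'=\infty$.

For $j=1,2,\dots,\infty$ let $v_j=\inf_{1\le t\le j+1}(w_t-Z_t+Z_1)$. Put
$$\xi_j=\nu/a-\min_{j\le t\le(j+1)\wedge\eta}\Gamma_t\ \ \text{on }\{\eta\ge j\},\qquad\xi_\infty=\nu/a-\Gamma_\eta.$$
If \eqref{fail} holds with $t\in[j,j+1]$ and $t\le\eta$, then $\eta\ge j$ and $Z_1+\xi_jL>v_j$. If it holds with $t>\eta$, then $Z_1+\xi_\infty L>v_\infty$.

On $G_n\subset G$ we may replace $N$ by $n$ in the definition of $\eta$. Then the $\xi_j$ depend only on $B$ and satisfy $|\xi_j|\le2\sqrt n$, while the $v_j$ depend only on the claims after time $1$. We have $Ee^{-\Gamma_j}=e^{-\gamma(j-1)}$, the increments of $\Gamma$ are independent, and $\Gamma$ reaches $-\sqrt n$ with probability $e^{-2\sqrt n}$. Hence
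$$E[e^{\xi_j};\ \eta\ge j]\le Ce^{-\gamma j},\qquad Ee^{\xi_\infty}\le Ce^{-\sqrt n}.$$
Apply Lemma~\ref{transport}(i) conditionally on $B$ and on the claims after time $1$, and sum over $n$ and $j$. The event $Z_1>v_j$ implies $\tau\le j+1$ for finite $j$, and $\tau<\infty$ for $j=\infty$. So the probability that $G$ and \eqref{fail} both occur is at most
$$C\sum_{j\ge1}e^{-\gamma j}P(\tau\le j+1)+CE[e^{-\sqrt N};\ \tau<\infty].$$
This is at most $C\Phi$ by \eqref{sum} and Lemma~\ref{few}.
\end{proof}

\begin{remark}
In particular $\psi^{\hat\pi}\le C\psi$. The policy $\hat\pi$ is within a constant factor of the best unconstrained policy of a company that knows $F$.
\end{remark}

\begin{remark}
Neither term of $\Phi$ can be dropped. For bounded claims $I(x)=0$ for large $x$. If $\bar F(y)=(\log y)^{-2}$ for large $y$, then $I(x)$ is of order $1/\log x$. In this case $\phi_\gamma(x)=O(\bar F(x))$, because $\phi_\gamma$ is bounded by the tail of a geometric sum of subexponential claims.
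\end{remark}

\section{The Iterated Logarithm Bound and the Case of Bounded Claims}
We now compare the minimal ruin probability with $\psi_0$.

\begin{theorem}\label{loglog}
Let $r>0$ and $\mu\ne r$. There is $C=C(\lambda,r,\mu,\sigma)$ such that for every claim distribution $F$, every $c>0$ and every $x\ge0$,
$$\psi_0(x)\le C\Big(\log\log\frac{e^e}{\psi_0(x)}\Big)^{\gamma/r}\psi(x).$$
\end{theorem}
\begin{proof}
Since $P(N>n)\le Ce^{-n}$, there is an integer $n_*$ with $3\le n_*\le C\log(e^e/\psi_0)$ and $P(N>n_*)\le\psi_0/4$. Define $T\ge t_0$ by $e^{rT}=M\log n_*$, where the large constant $M$ is chosen below. We show that
\begin{equation}\label{goal}
P(T<\tau<\infty)\le\psi_0/2+C\Phi.
\end{equation}
Then $\psi_0\le2P(\tau\le T)+C\Phi\le Ce^{\gamma T}\Phi$, and Theorem~\ref{VER} completes the proof.

Let $q$ be as in Lemma~\ref{few} and put $k_n=(q+4)\log n$. Fix $n_2\ge\max\{n_0,2\}$ such that $k_n\le2\sqrt n$ for $n\ge n_2$. By \eqref{giant}, \eqref{few2}, Lemma~\ref{front} and the choice of $n_*$, at a cost of $\psi_0/4+C\Phi$ we may restrict ourselves to the events $O\cap G_n$ with $n_2\le n\le n_*$. Put $t_n'=t_0+2k_n/r$. We consider three cases.

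Firstly, let $\tau>t_n'$. By Lemma~\ref{late} and \eqref{few2}, the probability is at most
$$Cn\,e^{-k_n}n^q\Phi=Cn^{-3}\Phi.$$
The sum over $n$ is at most $C\Phi$.

Secondly, let $\tau=t\in(T,t_n']$ and $Y_*=y\ge2e^rk_nL$. In \eqref{comp}, the inequality $Z_t>w_t-ye^{-rt}$ then implies $Z_t-k_nL>w_t-e^{-r}y$. We apply Lemma~\ref{transport}(i) with $\xi=-k_n$, conditionally on $Z_t-Z_1$. It bounds the probability on the right of \eqref{comp} by $Ce^{-k_n}P(N=n,\ R_{t,y})$. By \eqref{mecke} and \eqref{few2}, the integral over $y$ is at most $Cn^{-3}\Phi$. Integrating over $t\le t_n'$ and summing over $n$, we again get at most $C\Phi$.

Thirdly, let $\tau=t>T$ and $Y_*=y<2e^rk_nL$. Then $ye^{-rt}\le\xi L$, where
$$\xi=2e^r(q+4)M^{-1}e^{-r(t-T)},$$
and $\xi\le1$ if $M$ is large. By Lemma~\ref{transport}(ii), the probability on the right of \eqref{comp} is at most $C\xi P(N=n,\ Z_t>w_t)\le C\xi P(N=n,\ \tau<\infty)$. Integrating over $y$ and $t$ and summing over $n$, we get at most $C\psi_0/M$, with $C$ independent of $M$. For large $M$ this is at most $\psi_0/4$, and \eqref{goal} follows.
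\end{proof}

For fixed $F$ and $c$, ruin occurs if a number of claims proportional to $x$, each above a fixed size, arrive in the first year. Thus $\log(1/\psi_0(x))=O(x\log x)$, and
\begin{equation}\label{logx}
\log\log(e^e/\psi_0(x))=O(\log x),\qquad x\to\infty.
\end{equation}
So $\psi_0(x)/\psi(x)=O((\log x)^{\gamma/r})$ for every claim distribution. Bounded claims attain this order.

\begin{theorem}\label{bounded}
Under the assumptions of Section 2, suppose that the claims are bounded. Then, as $x\to\infty$,
$$\psi(x)\asymp\psi_{a,b}(x)\asymp\psi_0(x)(\log x)^{-\gamma/r},$$
with constants that may depend on $F$ and $c$. In particular, the bound of Theorem~\ref{loglog} has the exact order for such claims.
\end{theorem}
\begin{proof}
In this proof $C$ may depend on $F$ and $c$. Let $Y_i\le y_0$ and $p=\gamma/r$. We have $I(x)=0$ for $x\ge y_0$. In view of Theorems~\ref{main} and \ref{loglog} and of \eqref{logx}, it suffices to show that $\phi_\gamma\le C(\log z)^{-p}\psi_0$ for large $z$.

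As in \cite{H}, we use the total discounted claims $Z_\infty$. Put $Q_p(z)=E(Z_\infty-z)_+^p$ and $Q_0(z)=P(Z_\infty>z)\le\psi_0(x)$. On $\{\tau=\infty\}$ we have $Z_\infty\le z$. So the strong Markov property gives
\begin{equation}\label{perp}
Q_p(z)=E[e^{-\gamma\tau}Q_p(X_\tau+\kappa);\ \tau<\infty],
\end{equation}
where $X$ is the surplus for $A\equiv0$. Since $-y_0\le X_\tau<0$, we get $Q_p\asymp\phi_\gamma$. By the Mecke formula,
$$zQ_0(z)\le E[Z_\infty;\ Z_\infty>z]\le(\lambda y_0/r)\,Q_0(z-y_0),$$
and hence $Q_p(z+y_0)\le CQ_p(z)/z$.

Take $\delta=\gamma$ in Section 4 and let $\bar\Theta=E\Theta_\infty$. Then $\bar\Theta\asymp Q_p$ by \eqref{Tinf}. Let $z$ be large and $k=\log z$. By Lemma~\ref{Theta}(iv), the bound $s_n\le ny_0$ and Minkowski's inequality, $\bar\Theta^{1/k}$ is convex on $[z,\infty)$. Also
$$\bar\Theta(z+y_0)^{1/k}\le(C/z)^{1/k}\,\bar\Theta(z)^{1/k}\le\tfrac12\bar\Theta(z)^{1/k}.$$
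For $0\le u\le y_0$ convexity now gives
$$\bar\Theta(z+u)\le\Big(1-\frac u{2y_0}\Big)^k\bar\Theta(z)\le z^{-u/(2y_0)}\bar\Theta(z).$$
By iteration, $Q_p(z+u)\le Cz^{-u/(2y_0)}Q_p(z)$ for all $u\ge0$. Therefore
$$Q_{2p}(z)=C\int_0^\infty u^{p-1}Q_p(z+u)du\le C(\log z)^{-p}Q_p(z).$$
The Cauchy-Schwarz inequality $Q_p^2\le Q_0Q_{2p}$ yields $Q_p\le C(\log z)^{-p}Q_0$, as required.
\end{proof}

\begin{example}
For exponential claims with mean $m$, the variable $Z_\infty$ has a gamma distribution with shape $\lambda/r$ and scale $m$. The deficit at ruin is exponential and independent of $\tau$. By \eqref{perp} and Theorem~\ref{main}, $\psi(x)$ and $\psi_{a,b}(x)$ are of order $x^{\lambda/r-1}e^{-x/m}$. This agrees with the exact asymptotics of \cite[Theorem 5.2]{BL}. It is also the order of $\psi_0$, so here the gain from investment stays bounded.
\end{example}

\section{Economic Interpretation}
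A risky asset protects an insurer only if there is time for its excess return to work. By Theorem~\ref{main}, investment reduces the weight of a scenario that would end in ruin at time $t$ by about $e^{-\gamma t}$. The exception is the threat of one very large claim, measured by $I(x)$, which investment reduces by at most a constant factor.

Without interest and with small claims, a large surplus $x$ is lost over a time proportional to $x$, so the protection is exponential in $x$. With positive interest the income of the company grows with its surplus. Ruin by many claims must then come quickly, within a time of about $r^{-1}\log\log x$. The improvement of the Lundberg exponent found for $r=0$ therefore disappears at every positive interest rate. This is a statement about very small ruin probabilities. When $r$ is small, the exponent $\gamma/r$ and our constants are large, and investment may still matter a great deal at moderate surplus levels.

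The same picture explains why the claim distribution need not be known. The scenarios in which investment has time to help begin with an unusually large number of claims. Their sizes and arrival times show how sensitive the ruin probability is to one more unit of capital, and this determines the right position.

Finally, the switching between maximal long and maximal short positions found in \cite{BHLT} is needed for exact optimality. It does not affect the order of the ruin probability. When $\mu>r$, a company that never shortsells, never borrows and does not know its claim distribution comes within a constant factor of the best that any company can do.

\vspace{.5cm}
{\bf Appendix 1.}

We prove Lemma~\ref{improve}, starting with a comparison. Let $f$ be non-increasing and $f_*\le f$ on $[z,\infty)$. Suppose that both functions are bounded and continuous, that $f_*(z)=f(z)$, and that $f_*'(z)=f'(z)<0$. Put $g=\K f$ and $g_*=\K f_*$. We claim that, at the point $z$ and for $l>1$,
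\begin{equation}\label{tangent}
0<(g_*')^2\le\frac l{l-1}g_*g_*''\quad\text{and}\quad g_*>0\qquad\text{imply}\qquad(g')^2\le\frac l{l-1}gg''.
\end{equation}
Write $v=-zg'(z)$ and $\omega=-\alpha zf'(z)>0$. By \eqref{ode},
$$v=\alpha f(z)-\beta g(z),\qquad z^2g''(z)=\omega+(1-\beta)v.$$
The same formulas hold for $g_*$ and $v_*=-zg_*'(z)$. Since $g(z)\ge g_*(z)$, we have $0\le v\le v_*$. The affine function $\omega+(1-\beta)v$ is positive at $0$ and at $v_*$, so $v^2/(\omega+(1-\beta)v)$ increases on $[0,v_*]$. Thus $(g')^2/g''\le(g_*')^2/g_*''$, which proves \eqref{tangent}.

In both parts of the lemma $f$ is convex, so $g'$ is locally Lipschitz. It is therefore enough to check \eqref{root} for $g$, with the asserted exponent, at the points $z>z_0$ where $f$ is positive and differentiable. At such points $f'(z)<0$.

(i) Put $l=k+\varepsilon$. For $s>z$ and $M>0$ let $g_*(u)=M(s-u)_+^l$. By \eqref{ode}, $g_*=\K f_*$ with
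$$\alpha f_*(u)=M(s-u)_+^{l-1}[\beta s+(l-\beta)u].$$
On $(0,s)$ we have
$$(\log f_*)'=-\frac{l-1+\varrho}{s-u},\quad(\log f_*)''=-\frac{l-1+\varrho^2}{(s-u)^2},\quad\varrho=\frac{(\beta-l)(s-u)}{\beta s+(l-\beta)u}.$$
The value $(\log f_*)'(z)$ tends to $-\infty$ as $s\downarrow z$ and to $0$ as $s\to\infty$. So we can choose $s$ and $M$ for which $f_*$ is tangent to $f$ at $z$.

The function $f_*^{1/k}$ is concave on $[z,s)$ provided that on this interval
\begin{equation}\label{rho}
\frac{(l-1+\varrho)^2}{l-1+\varrho^2}\le k.
\end{equation}
If $l\ge\beta$, then $\varrho\le0$. Also $l-1+\varrho>0$, because $\log f_*$ is concave and has negative derivative at $z$. So the left side of \eqref{rho} is at most $l-1\le k$. If $l<\beta$, then $0<\varrho\le1-l/\beta$, and the left side equals
$$l-\frac{(l-1)(1-\varrho)^2}{l-1+\varrho^2}\le l-\frac{l(l-1)}{\beta^2}\le l-\varepsilon=k.$$
Thus the concave function $f_*^{1/k}$ is tangent at $z$ to the convex function $f^{1/k}$. Hence $f_*\le f$ on $[z,\infty)$, and \eqref{tangent} applies.

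(ii) On $[z_1,\infty)$ the assertion holds because $\K$ preserves $\CC_2[z_1]$. Let $z_0<z<z_1$, and put $\ell(u)=(1-u/s)_+$ and $f_*=2\Lambda\ell+\Lambda^2\ell^2$. Then $f_*=f$ near $z$, and $f_*\le f$ on $[z,\infty)$ by the convexity of $\sqrt{1+f}$. From \eqref{ode} we get $\alpha\ell^2=\K[2\ell+(\beta-2)\ell^2]$. Therefore
$$\K f_*=\alpha\Lambda\ell^2+\Lambda(\Lambda+2-\beta)\K[\ell^2]\in\CC_2[z_0],$$
and \eqref{tangent} applies with $l=2$.\qed

\vspace{.5cm}
{\bf Appendix 2.}

We prove Lemma~\ref{transport}. Condition on $N=n$ and list the claims of the first year in random order, so that the $T_i$ are i.i.d. uniform on $(0,1)$. Write $T_i=1/(1+e^{\zeta_i})$. The $\zeta_i$ are then independent, with densities $T_i(1-T_i)$. Condition also on the claim sizes and on the differences $\zeta_i-\zeta_1$. It suffices to prove both inequalities for the resulting conditional law.

The only variable left is $\zeta=\zeta_1$, and its density $\rho$ is proportional to $\prod_iT_i(1-T_i)$. Regard $Z_1$ and $J$ as functions of $\zeta$, and put $D=Z_1'>0$ and $C_0=1+r$. From $T_i'=-T_i(1-T_i)$ we obtain
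$$L=D/J,\quad(\log\rho)'=-J,\quad|J|\le n,\quad0\le J'\le n/2,\quad|D'|\le C_0D.$$
Let $\bar\rho(\zeta)=\int_\zeta^\infty\rho$. It follows that $\bar\rho\ge\rho/n$ everywhere, and that $\bar\rho\le2\rho/n$ wherever $J\ge n/2$. For $C_0|\Delta|\le1$ we also have
\begin{equation}\label{shift}
Z_1(\zeta+\Delta)\ge Z_1(\zeta)+D(\zeta)(\Delta-C_0\Delta^2),\qquad\rho(\zeta+\Delta)\ge\rho(\zeta)e^{-J(\zeta)\Delta-n\Delta^2/4}.
\end{equation}

(i) Let $\zeta$ be any point with $J\ge n/2$ and $Z_1+\xi L>w$. Put $\Delta=\xi/J(\zeta)+33C_0/n$. If $n_0$ is large, then $\Delta^2\le33/n$ and $C_0|\Delta|\le1$. Hence $\Delta-C_0\Delta^2\ge\xi/J(\zeta)$, and $Z_1(\zeta+\Delta)>w$ by \eqref{shift}. Since $Z_1$ is increasing,
$$P(Z_1>w)\ge\bar\rho(\zeta+\Delta)\ge\frac{\rho(\zeta+\Delta)}n\ge\frac{e^{-\xi}\rho(\zeta)}{Cn}\ge\frac{e^{-\xi}\bar\rho(\zeta)}{2C}.$$
The probability of the set of all such points $\zeta$ is at most the supremum of $\bar\rho$ over this set. This proves (i).

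(ii) Let $\zeta$ be a point with $J\ge n/2$ and $Z_1\le w<Z_1+\xi L$. For $\Delta=2\xi/J(\zeta)\le4\xi/n$ and large $n_0$, \eqref{shift} gives $Z_1(\zeta+\Delta)>w$. So the equation $Z_1=w$ has a unique root $\zeta_*$, and all such points lie in $[\zeta_*-4\xi/n,\zeta_*]$. On this interval $\rho\le e^4\rho(\zeta_*)$. Its probability is therefore at most
$$4e^4\xi\rho(\zeta_*)/n\le4e^4\xi\bar\rho(\zeta_*)=4e^4\xi P(Z_1>w),$$
which proves (ii).\qed

\begin{thebibliography}{99}

\bibitem{AM} Azcue, P. and Muler, N.: Optimal investment strategy to minimize the ruin probability of an insurance company under borrowing constraints, {\it Insurance Math. Econom.} {\bf 44}, 26--34 (2009)

\bibitem{BHLT} Belkina, T., Hipp, C., Luo, S. and Taksar, M.: Optimal constrained investment in the Cramer-Lundberg model, {\it Scand. Actuar. J.} {\bf 2014}(5), 383--404 (2014); arXiv:1112.4007

\bibitem{BL} Belkina, T. and Luo, S.: Asymptotic investment behaviors under a jump-diffusion risk process, arXiv:1502.02286 (2015)

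\bibitem{B} Browne, S.: Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, {\it Math. Oper. Res.} {\bf 20}, 937--958 (1995)

\bibitem{CP} Carlen, E. and Pardoux, E.: Differential calculus and integration by parts on Poisson space, in {\it Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 63--73 (1990)

\bibitem{E} Eisenberg, J.: Asymptotic optimal investment under interest rate for a class of subexponential distributions, {\it Scand. Actuar. J.} (2014)

\bibitem{GG} Gaier, J. and Grandits, P.: Ruin probabilities and investment under interest force in the presence of regularly varying tails, {\it Scand. Actuar. J.} {\bf 2004}(4), 256--278 (2004)

\bibitem{GGS} Gaier, J., Grandits, P. and Schachermayer, W.: Asymptotic ruin probabilities and optimal investment, {\it Ann. Appl. Probab.} {\bf 13}, 1054--1076 (2003)

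\bibitem{GS} Gerber, H.U. and Shiu, E.S.W.: On the time value of ruin, {\it North American Actuarial Journal} {\bf 2}, 48--78 (1998)

\bibitem{Gr} Grandits, P.: Minimal ruin probabilities and investment under interest force for a class of subexponential distributions, {\it Scand. Actuar. J.} (2005)

\bibitem{H} Harrison, J.M.: Ruin problems with compounding assets, {\it Stochastic Process. Appl.} {\bf 5}, 67--79 (1977)

\bibitem{HP} Hipp, C. and Plum, M.: Optimal investment for insurers, {\it Insurance Math. Econom.} {\bf 27}, 215--228 (2000)

\bibitem{HP2} Hipp, C. and Plum, M.: Optimal investment for investors with state dependent income, and for insurers, {\it Finance and Stochastics} {\bf 7}, 299--321 (2003)

\bibitem{HS} Hipp, C. and Schmidli, H.: Asymptotics of ruin probabilities for controlled risk processes in the small claims case, {\it Scand. Actuar. J.} {\bf 2004}(5), 321--335 (2004)

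\bibitem{LP} Last, G. and Penrose, M.: {\it Lectures on the Poisson Process}, Cambridge University Press (2017)

\bibitem{P} Paulsen, J.: Ruin models with investment income, {\it Probability Surveys} {\bf 5}, 416--434 (2008)

\end{thebibliography}
\end{document}
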